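\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\textbf{A short proof of consistency and rates for joint parameter estimation in SDEs with additive fractional noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimum distance estimators of Haress and Richard for the drift, the diffusion matrix and the Hurst parameter of a discretely observed equation with additive fractional noise. We give a short, self-contained proof of their strong consistency and of their rates of convergence. A single deterministic inequality yields the moment bounds, the regularity in all the parameters and the concentration of the empirical measures. The proof uses neither tightness on path space, nor fractional Ornstein-Uhlenbeck processes, nor the invariant measure of the Euler scheme. It also gives a faster rate for the simulation-based estimator.
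\end{abstract}

\section{Introduction}

Let $Y$ solve the equation
\begin{equation}\label{eq:sde0}
Y_t=Y_0+\int_0^t b_{\xi_0}(Y_s)\,ds+\sigma_0B_t
\end{equation}
in $\R^d$, with a contractive drift and a fractional Brownian motion (fBm) $B$ of Hurst parameter $H_0\in(0,1)$. One observes $Y$ on a grid of fixed step $h>0$ and wants to recover $\theta_0=(\xi_0,\sigma_0,H_0)$.

When $\sigma_0$ and $H_0$ are known, Panloup, Tindel and Varvenne \cite{PTV} estimate $\xi_0$ by matching the empirical measure of the data with the stationary law, or with a simulation of it. Haress and Richard \cite{HR} estimate all of $\theta_0$ by applying this idea to $Y$ augmented with its increments. Their main result \cite[Theorems 2.5--2.8]{HR} is the strong consistency, with a rate, of the exact and of the simulated estimator. We refer to \cite{ABP} for a survey, to \cite{AFP} for similar estimators of $\beta$-mixing time series, and to \cite{PP} for Wasserstein rates for the occupation measure of a fixed equation.

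The proof in \cite{HR} has three substantial ingredients. The first is a pair of ergodic theorems, for the solution and for its Euler scheme, obtained by tightness on path space and identification of the limit. The second is the long-time regularity in $H$ of ergodic means. It is the subject of the companion paper \cite{HR2}, which relies on multiparameter Garsia-Rodemich-Rumsey lemmas and on combinatorial moment bounds for fractional Ornstein-Uhlenbeck processes. The third is the concentration inequality of Varvenne \cite{V}, proved by a martingale decomposition and estimates on the Volterra kernel of the fBm.

\medskip

We prove the four theorems without any of these ingredients. The starting point is that two solutions whose forcing terms differ by a path $w$ satisfy
\begin{equation}\label{eq:key}
|y^1_t-y^2_t|\le K\int_0^\infty e^{-\beta u}\,|w_t-w_{t-u}|\,du ,
\end{equation}
where $\beta$ and $K$ are the contraction and Lipschitz constants of the drift. Only increments of $w$ appear, and we exploit this twice.
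\begin{itemize}
\item A change of parameter is a change of forcing. Since the increments of the fBm are stationary jointly in $H$, long-time regularity in $\theta$ reduces to Kolmogorov's criterion on one unit time interval.
\item A Cameron-Martin shift is also a change of forcing. Its increments along a grid are controlled by the signs of the correlations of the fBm. Hence empirical means are Lipschitz functions of a Gaussian vector, and they concentrate. This gives the ergodic theorem and the rate at once.
\end{itemize}
The Euler scheme is then compared directly with the solution at finitely many values of $\theta$. Apart from the existence of the stationary solution, which is needed to state the results, we quote only textbook facts: Kolmogorov's criterion, Birkhoff's theorem, Gaussian concentration and the characterisation of Wasserstein convergence. Two points in the printed statements of \cite{HR} have to be read as in the proofs given there; see Remarks~\ref{rk:limit} and~\ref{rk:A2}.

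\medskip

Several ideas are borrowed. The minimum distance inequality and the use of a finite net of parameters are in \cite{PTV,HR}. For fixed $\theta$, the concentration inequality is Varvenne's, and only its proof is different. Concentration through Cameron-Martin shifts goes back, for SDEs, to \cite{DGW} for Brownian noise, \cite{S} for $H>\frac12$ and \cite{R} for general Gaussian noise. As explained in \cite{V}, these works did not give long-time bounds for discrete observations of \eqref{eq:sde0}. The duality argument in Lemma~\ref{lem:CM} is the one behind the variation embeddings of Cameron-Martin spaces \cite{FV,FGGR}. The majorant in Lemma~\ref{lem:M} is a standard device for tempered random variables \cite{A}.

\paragraph{Organisation of the paper.} Section~\ref{sec:setting} contains the assumptions and the statements. Section~\ref{sec:exact} treats the exact estimator and Section~\ref{sec:sim} the simulated one. Appendix~\ref{app} contains the application of Kolmogorov's criterion. The examples of identifiable models in \cite[Section 5]{HR} are a separate matter, which we do not revisit.

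\section{The estimation procedure}\label{sec:setting}

\subsection{Notation and assumptions}

\paragraph{Notation.} The parameter $\theta=(\xi,\sigma,H)$ ranges over $\Theta=\Xi\times\Sigma\times\mathcal H\subset\R^{q+1}$, where $\Xi\subset\R^m$ and $q=m+d^2$. We set
\[
D=d(q+1),\qquad H_-=\min\mathcal H,\qquad H_+=\max\mathcal H,\qquad \kappa(H)=1-\big(H\vee\tfrac12\big).
\]
The norm of $L^k(\Omega)$ is $\|\cdot\|_k$. Constants $C$ are deterministic. They do not depend on $\theta$, on time, on the moment order $k$, or on the quantities $n,N,\gamma,\delta$ introduced below.

Let $\mathcal D_2$ be the set of distances $\dd$ between probability measures on $\R^D$ such that $\dd\le C\W$, where $\W$ is the $2$-Wasserstein distance. With $f_\chi(x)=e^{i\langle\chi,x\rangle}$ and the probability density $g_p(\chi)=c_p(1+|\chi|^2)^{-p}$, put
\[
d_{CF,p}(\mu,\nu)^2=\int_{\R^D}|\mu(f_\chi)-\nu(f_\chi)|^2g_p(\chi)\,d\chi .
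\]
If $p>1+\frac D2$, then $\int|\chi|^2g_p(\chi)\,d\chi<\infty$, and $d_{CF,p}\in\mathcal D_2$ because $f_\chi$ is $|\chi|$-Lipschitz.

As in \cite{HR}, the fBms with different Hurst parameters are built from one two-sided Brownian motion $W$ in $\R^d$:
\begin{equation}\label{eq:MVN}
B^H_t=\frac1{\Gamma(H+\frac12)}\int_\R G_H(t,s)\,dW_s,\qquad G_H(t,s)=(t-s)_+^{H-\frac12}-(-s)_+^{H-\frac12}.
\end{equation}
We take the version that is continuous in $(t,H)\in\R\times[H_-,H_+]$; see Appendix~\ref{app}. The coordinates of $B^H$ are independent and have increments of variance $v_H|t-s|^{2H}$, with $v_H$ bounded on $[H_-,H_+]$.

\paragraph{Assumptions.} The following two conditions are in force throughout.
\begin{itemize}
\item[$\mathbf{A_0}$.] The sets $\Xi\subset\R^m$, $\Sigma\subset GL_d(\R)$ and $\mathcal H\subset(0,1)$ are compact.
\item[$\mathbf{A_1}$.] The map $(x,\xi)\mapsto b_\xi(x)$ is $\mathcal C^1$, and there are $\beta,K>0$ such that, for all $x,y,\xi$,
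\[
\langle b_\xi(x)-b_\xi(y),x-y\rangle\le-\beta|x-y|^2,\qquad |b_\xi(x)-b_\xi(y)|\le K|x-y| .
\]
\end{itemize}
They imply $\beta\le K$ and $|b_\xi(x)|\le C(1+|x|)$. The next condition is used only in Theorem~\ref{thm:rate2}.
\begin{itemize}
\item[$\mathbf{A_2}$.] For some $r\ge0$ and all $x,\xi,\xi'$, one has $|b_\xi(x)-b_{\xi'}(x)|\le C|\xi-\xi'|(1+|x|^r)$.
\end{itemize}

Let $Y^\theta$ solve
\begin{equation}\label{eq:sde}
Y^\theta_t=Y_0+\int_0^tb_\xi(Y^\theta_s)\,ds+\sigma B^H_t ,\qquad Y_0\in\R^d.
\end{equation}
Given linear maps $\ell^i:(\R^d)^{i+1}\to\R^d$, the augmented process is
\begin{equation}\label{eq:X}
X^\theta_t=\big(Y^\theta_t,\ \ell^1(Y^\theta_t,Y^\theta_{t+h}),\ \dots,\ \ell^q(Y^\theta_t,\dots,Y^\theta_{t+qh})\big)\in\R^D .
\end{equation}
The equation has a stationary solution $\bar Y^\theta$, unique in law \cite{H}. We define $\bar X^\theta$ from it by \eqref{eq:X} and let $\mu_\theta$ be the law of $\bar X^\theta_0$. The weak and strong identifiability conditions are:
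\begin{itemize}
\item[$\mathbf{I_w}$.] If $\theta\in\Theta$ and $\mu_\theta=\mu_{\theta_0}$, then $\theta=\theta_0$.
\item[$\mathbf{I_s}$.] For some $c_1>0$ and $\alpha\ge2$, one has $d_{CF,p}(\mu_\theta,\mu_{\theta_0})^\alpha\ge c_1|\theta-\theta_0|^2$ on $\Theta$.
\end{itemize}

\subsection{The Euler scheme and the two estimators}

Let $(\widehat B^H)_H$ be a simulated copy of the field \eqref{eq:MVN}. Its joint law with the data plays no role. For $0<\gamma\le\gamma_0:=\frac12\wedge\frac{\beta}{K^2}$, the Euler scheme starts from $y_0\in\R^d$ and is given by
\[
Y^{\theta,\gamma}_{(j+1)\gamma}=Y^{\theta,\gamma}_{j\gamma}+\gamma b_\xi(Y^{\theta,\gamma}_{j\gamma})+\sigma\big(\widehat B^H_{(j+1)\gamma}-\widehat B^H_{j\gamma}\big),\qquad Y^{\theta,\gamma}_t=Y^{\theta,\gamma}_{t_\gamma},
\]
where $t_\gamma=\gamma\lfloor t/\gamma\rfloor$. We define $X^{\theta,\gamma}$ from $Y^{\theta,\gamma}$ by \eqref{eq:X} and introduce the measures
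\[
\nu^\theta_n=\frac1n\sum_{j=0}^{n-1}\delta_{X^\theta_{jh}},\qquad
\pi^\theta_T=\frac1T\int_0^T\delta_{X^\theta_t}\,dt,\qquad
\pi^\theta_{N,\gamma}=\frac1N\sum_{j=0}^{N-1}\delta_{X^{\theta,\gamma}_{j\gamma}} .
\]
The observations provide $\nu_n:=\nu_n^{\theta_0}$. For $\dd\in\mathcal D_2$, the estimators of \cite{HR} are
\[
\hat\theta_n\in\argmin_{\theta\in\Theta}\dd(\nu_n,\mu_\theta),\qquad
\hat\theta_{n,N,\gamma}\in\argmin_{\theta\in\Theta}\dd(\nu_n,\pi^\theta_{N,\gamma}).
\]
Both contrasts are continuous in $\theta$: the first by Corollary~\ref{cor:mu}, the second because each $X^{\theta,\gamma}_{j\gamma}$ is. So measurable minimisers exist, and the results hold for any choice of them.

\subsection{Main results}

\begin{theorem}\label{thm:cons1}
Let $\mathbf{A_0}$, $\mathbf{A_1}$ and $\mathbf{I_w}$ hold, and let $\dd\in\mathcal D_2$. Then $\hat\theta_n\to\theta_0$ almost surely.
\end{theorem}

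\begin{theorem}\label{thm:cons2}
Under the same assumptions, almost surely,
\[
\hat\theta_{n,N,\gamma}\longrightarrow\theta_0\qquad\text{as } n\to\infty,\ \gamma\to0 \text{ and } N\gamma\to\infty \text{ jointly}.
\]
In particular, $\lim_{\gamma\to0}\limsup_{n,N\to\infty}|\hat\theta_{n,N,\gamma}-\theta_0|=0$ almost surely.
\end{theorem}

For the rates we take $\dd=d_{CF,p}$. Since $\mathbf{I_s}$ implies $\mathbf{I_w}$, the two theorems above also apply in the setting of the next two.

\begin{theorem}\label{thm:rate1}
Let $\mathbf{A_0}$ and $\mathbf{A_1}$ hold, and let $\mathbf{I_s}$ hold with $p>1+\frac D2$. Then, for all $n\ge1$,
\[
\EE|\hat\theta_n-\theta_0|^2\le Cn^{-\alpha\kappa(H_0)} .
\]
\end{theorem}

\begin{theorem}\label{thm:rate2}
Assume in addition $\mathbf{A_2}$, and fix $a\in(0,H_-)$. Then, for all $n\ge1$, $\gamma\le\gamma_0$ and $N\ge1/\gamma$,
\[
\EE|\hat\theta_{n,N,\gamma}-\theta_0|^2\le C\Big(n^{-\alpha\kappa(H_0)}+\gamma^{\alpha a}+(N\gamma)^{-\alpha\kappa(H_+)}\big(1+\log(N\gamma)\big)^{\alpha/2}\Big).
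\]
\end{theorem}

\begin{remark}\label{rk:compare}
These are Theorems 2.5--2.8 of \cite{HR} in a stronger form. There, the rates require $p>\frac{\alpha+D}2$, the simulated estimator requires $r\le1$, and the power of $n$ involves $\kappa(H_+)\le\kappa(H_0)$. The bound for $\hat\theta_{n,N,\gamma}$ has an additional term $N^{-\alpha\kappa(H_+)}$, and its last term is
\begin{equation}\label{eq:old}
(N\gamma)^{-\alpha\kappa(H_+)\frac{\varpi\alpha}{\varpi\alpha+2d}},\qquad\varpi\in(0,1),
\end{equation}
which dominates ours up to a constant.
\end{remark}

\begin{remark}\label{rk:limit}
In \cite{HR} the limit in Theorem~\ref{thm:cons2} is written $n,N\to\infty$, $\gamma\to0$. The proof \cite[Proposition 4.2(iii)]{HR} lets $\gamma\to0$ last, as in \cite[Theorem 2.9]{PTV}, and Theorem~\ref{thm:cons2} contains that statement. With no condition linking $N$ and $\gamma$, the conclusion is false. Take $d=1$, $\Theta=\{1\}\times\{1,2\}\times\{\frac12\}$, $b_1(x)=-x$, $y_0=0$, $\sigma_0=2$, $\ell^i(x_0,\dots,x_i)=x_i-x_0$ and $\dd=\W$. Along $n=N$, $\gamma=N^{-2}$, Lemma~\ref{lem:euler} shows that $\pi^\theta_{N,\gamma}\to\delta_{\sigma V}$, where $V\ne0$ is the simulated augmented solution at time $0$ for $\sigma=1$. As $\mu_{\theta_0}$ is centred, the squared contrast tends to $\sigma^2|V|^2+\int|x|^2d\mu_{\theta_0}$. The estimator therefore ends up selecting $\sigma=1$.
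\end{remark}

\begin{remark}\label{rk:A2}
In \cite[(2.5)]{HR} the inequality in $\mathbf{A_2}$ is printed without the factor $|\xi-\xi'|$. In that form it follows, with $r=1$, from $\mathbf{A_0}$ and $\mathbf{A_1}$. The corresponding assumption \cite[(2.6)]{PTV} is a bound on $\partial_\xi b_\xi$, and the factor is used in the proof of \cite[Proposition B.3]{HR}, on which their rate for $\hat\theta_{n,N,\gamma}$ rests. We therefore read the assumption as $\mathbf{A_2}$. To recover the results of \cite{HR}, we need this reading only for that rate and only when $\alpha>4$; see Remark~\ref{rk:noA2}.
\end{remark}

\section{Consistency and rate for the estimator $\hat\theta_n$}\label{sec:exact}

Fix $a\in(0,H_-)$ and $r\ge2$. When $\mathbf{A_2}$ is assumed, we take $r$ large enough for it to hold. We measure the distance between parameters by
\[
\rho(\theta,\theta')=\sup_{x\in\R^d}\frac{|b_\xi(x)-b_{\xi'}(x)|}{1+|x|^r}+|\sigma-\sigma'|+|H-H'|^a .
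\]
The ratio is at most $CR^{1-r}$ for $|x|\ge R\ge1$, and $b$ is uniformly continuous on $\{|x|\le R\}\times\Xi$. Hence $\rho(\theta,\theta')\to0$ uniformly as $|\theta-\theta'|\to0$.

\subsection{Dependence on the forcing and on the parameters}

\begin{lemma}\label{lem:key}
Let $\xi\in\Xi$, and let $y^i,w^i:\R_+\to\R^d$, $i=1,2$, be continuous paths with $y^i_t=\int_0^tb_\xi(y^i_s)\,ds+w^i_t$. Set $w=w^1-w^2$ on $\R_+$ and $w=0$ on $(-\infty,0)$. Then \eqref{eq:key} holds for all $t\ge0$.
\end{lemma}

\begin{proof}
Fix $t$ and put $z_s=y^1_s-y^2_s+w_t-w_s$ for $s\in[0,t]$. Then $z_0=w_t$, $z_t=y^1_t-y^2_t$, and $z$ is $\mathcal C^1$ with
\[
z_s'=\big[b_\xi(y^2_s+z_s)-b_\xi(y^2_s)\big]+\big[b_\xi(y^1_s)-b_\xi(y^2_s+z_s)\big].
\]
By $\mathbf{A_1}$, $\frac d{ds}|z_s|\le-\beta|z_s|+K|w_t-w_s|$ for almost every $s$. Therefore
\[
|z_t|\le e^{-\beta t}|w_t|+K\int_0^te^{-\beta u}|w_t-w_{t-u}|\,du .
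\]
Since $\beta\le K$, the first term is at most $K\int_t^\infty e^{-\beta u}|w_t|\,du$.
\end{proof}

All the pathwise information we need on the noise is carried by one slowly varying process. It is a weighted sum of H\"older seminorms over unit intervals, constructed in Appendix~\ref{app}.

\begin{lemma}\label{lem:M}
Let $\lambda=\beta/(4r)$. There is a process $M\ge1$ with the following properties.
\begin{itemize}
\item[(i)] Almost surely, $M_s\le e^{\lambda|t-s|}M_t$ for all $s,t\ge0$.
\item[(ii)] Almost surely, for all $H,H'\in\mathcal H$ and $s,t\ge0$ with $|t-s|\le1$,
\[
|B^H_t-B^H_s|\le CM_t|t-s|^a,\qquad |(B^H_t-B^H_s)-(B^{H'}_t-B^{H'}_s)|\le CM_t|H-H'|^a .
\]
\item[(iii)] For every $k\ge1$, $\sup_t\EE M_t^k<\infty$, and $\sup_{T>0}\frac1T\int_0^TM_t^k\,dt<\infty$ almost surely.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:path}
Almost surely, for all $\theta,\theta'\in\Theta$ and $s,t\ge0$ with $|t-s|\le1$,
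\[
|Y^\theta_t|\le CM_t,\qquad |Y^\theta_t-Y^\theta_s|\le CM_t|t-s|^a,\qquad |Y^\theta_t-Y^{\theta'}_t|\le C\rho(\theta,\theta')M_t^r .
\]
The same bounds hold for $X^\theta$.
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:key}, suppose that $|w_t-w_s|\le AM_t^k$ whenever $t\ge0$ and $t-1\le s\le t$, for some $A\ge0$ and $k\in\{1,r\}$. Cutting $[t-u,t]$ into $\lceil u\rceil$ equal pieces and using Lemma~\ref{lem:M}(i) gives $|w_t-w_{t-u}|\le A(1+u)e^{\beta u/4}M_t^k$. By \eqref{eq:key},
\begin{equation}\label{eq:transfer}
|y^1_t-y^2_t|\le CAM_t^k .
\end{equation}

Take first $y^1=Y^\theta$ and $y^2=0$. Then $w_t=Y_0+\sigma B^H_t+tb_\xi(0)$ for $t\ge0$, so \eqref{eq:transfer} applies with $A=C$ and $k=1$. This is the first bound. Inserting it in \eqref{eq:sde} gives the second.

Take now $y^1=Y^\theta$ and $y^2=Y^{\theta'}$. Then
\[
w_t=(\sigma-\sigma')B^H_t+\sigma'(B^H_t-B^{H'}_t)+\int_0^t(b_\xi-b_{\xi'})(Y^{\theta'}_s)\,ds .
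\]
By Lemma~\ref{lem:M} and the first bound, \eqref{eq:transfer} applies with $A=C\rho(\theta,\theta')$ and $k=r$. This is the third bound. All three pass to $X^\theta$ because $M_{t+ih}\le CM_t$ for $0\le i\le q$.
\end{proof}

\begin{corollary}\label{cor:mu}
For all $\theta,\theta'\in\Theta$ and $t\ge0$,
\[
\W(\mathcal L(X^\theta_t),\mu_\theta)\le Ce^{-\beta t},\qquad \W(\mu_\theta,\mu_{\theta'})\le C\rho(\theta,\theta').
\]
\end{corollary}

\begin{proof}
Drive $Y^\theta$ and $\bar Y^\theta$ by the same fBm. By \eqref{eq:key}, $|Y^\theta_t-\bar Y^\theta_t|\le Ce^{-\beta t}|Y_0-\bar Y^\theta_0|$. Thus $Y^\theta_t\to\bar Y^\theta_0$ in law, and Fatou's lemma gives $\|\bar Y^\theta_0\|_2\le\sup_t\|Y^\theta_t\|_2\le C$. The first bound follows. For the second, let $t\to\infty$ in $\|X^\theta_t-X^{\theta'}_t\|_2\le C\rho(\theta,\theta')$.
\end{proof}

\subsection{Convergence of the empirical measures}

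Fix $H$ and regard $B^H$ as a Gaussian vector in $\mathcal C([0,S];\R^d)$ for some $S>0$. Its Cameron-Martin space consists of the paths $\varphi_t=\EE[ZB^H_t]$, with norm $\|Z\|_2$, where $Z$ lies in the closed linear span in $L^2(\Omega)$ of the coordinates of $(B^H_t)_{t\le S}$. We use the Gaussian concentration inequality \cite[Section 4.5]{B} in its moment form. If $F$ is continuous and real-valued, and $|F(w+\varphi)-F(w)|\le L\|Z\|_2$ for every path $w$ and every such $\varphi$, then
\begin{equation}\label{eq:gauss}
\|F(B^H)-\EE F(B^H)\|_k\le C L\sqrt k\qquad\text{for all }k\ge2,
\end{equation}
with a universal constant $C$. The next lemma will provide $L$.

\begin{lemma}\label{lem:CM}
Let $H\in\mathcal H$ and $Z\in L^2(\Omega)$. Set $\varphi_t=\EE[ZB^H_t]$ for $t\ge0$ and $\varphi_t=0$ for $t<0$. Then, for all $s\in\R$, $u\ge0$ and $n\ge1$,
\[
\sum_{j=0}^{n-1}|\varphi_{s+jh}-\varphi_{s+jh-u}|\le C(1+u)\,n^{H\vee\frac12}\,\|Z\|_2 .
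\]
\end{lemma}

\begin{proof}
Cutting each increment into $\lceil u/h\rceil$ equal pieces, we may assume $u\le h$. The intervals $I_j=[s+jh-u,s+jh]\cap\R_+$ then have disjoint interiors and lie in an interval of length $nh$. Write $\varphi(I)$ and $B^H(I)$ for increments over $I$, equal to $0$ if $I$ is empty. Choose unit vectors $e_j$ with $\langle e_j,\varphi(I_j)\rangle=|\varphi(I_j)|$. By Cauchy-Schwarz,
\[
\sum_j|\varphi(I_j)|=\EE\Big[Z\sum_j\langle e_j,B^H(I_j)\rangle\Big]\le\|Z\|_2\Big(\sum_{i,j}|c_{ij}|\Big)^{1/2},
\]
where $c_{ij}$ is the covariance of the increments of one coordinate of $B^H$ over $I_i$ and $I_j$.

If $H\ge\frac12$, non-overlapping increments are nonnegatively correlated, since $x^{2H}$ is convex. Filling the gaps between the $I_j$ can then only increase the sum, so $\sum_{i,j}|c_{ij}|\le v_H(nh)^{2H}$.

If $H<\frac12$, concavity gives $c_{ij}\le0$ for $i\ne j$. As $\sum_{i,j}c_{ij}$ is a variance,
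\[
\sum_{i,j}|c_{ij}|=2\sum_jc_{jj}-\sum_{i,j}c_{ij}\le2nv_Hh^{2H}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:emp}
Let $\theta=(\xi,\sigma,H)\in\Theta$.
\begin{itemize}
\item[(i)] If $p>1+\frac D2$, then for all $k\ge2$, $n\ge1$ and $T\ge1$,
\[
\|d_{CF,p}(\nu^\theta_n,\mu_\theta)\|_k\le C\sqrt k\,n^{-\kappa(H)},\qquad
\|d_{CF,p}(\pi^\theta_T,\mu_\theta)\|_k\le C\sqrt k\,T^{-\kappa(H)} .
\]
\item[(ii)] Almost surely, $\W(\nu^\theta_n,\mu_\theta)\to0$ as $n\to\infty$ and $\W(\pi^\theta_T,\mu_\theta)\to0$ as $T\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $X(w)$ be the augmented solution of \eqref{eq:sde} with $B^H$ replaced by a continuous path $w$. By \eqref{eq:key}, it depends continuously on $w$. Let $\varphi$ be a Cameron-Martin path and $s\ge0$. Apply \eqref{eq:key} with forcing difference $\sigma\varphi$ at the times $s+ih+jh$, $0\le i\le q$, and sum over $j$ using Lemma~\ref{lem:CM}:
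\[
\sum_{j=0}^{n-1}|X_{s+jh}(w+\varphi)-X_{s+jh}(w)|\le Cn^{H\vee\frac12}\|Z\|_2\int_0^\infty e^{-\beta u}(1+u)\,du\le Cn^{1-\kappa(H)}\|Z\|_2 .
\]
Let $f:\R^D\to\R$ be $1$-Lipschitz. Taking $s=0$ shows that \eqref{eq:gauss} applies to $\nu^\theta_n(f)$ with $L=Cn^{-\kappa(H)}$. Taking $n=\lceil T/h\rceil$ and integrating over $s\in[0,h]$ shows that it applies to $\pi^\theta_T(f)$ with $L=CT^{-\kappa(H)}$. By Corollary~\ref{cor:mu}, the means of these two variables differ from $\mu_\theta(f)$ by at most $C/n$ and $C/T$. Hence, uniformly in $f$,
\begin{equation}\label{eq:conc}
\|\nu^\theta_n(f)-\mu_\theta(f)\|_k\le C\sqrt k\,n^{-\kappa(H)},\qquad
\|\pi^\theta_T(f)-\mu_\theta(f)\|_k\le C\sqrt k\,T^{-\kappa(H)} .
\end{equation}

\emph{Proof of (i).} Apply \eqref{eq:conc} to the real and imaginary parts of $f_\chi/|\chi|$. By Minkowski's inequality in $L^{k/2}(\Omega)$,
\[
\|d_{CF,p}(\nu^\theta_n,\mu_\theta)\|_k^2\le\int\|\nu^\theta_n(f_\chi)-\mu_\theta(f_\chi)\|_k^2\,g_p(\chi)\,d\chi\le Ck\,n^{-2\kappa(H)}\int|\chi|^2g_p(\chi)\,d\chi .
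\]
The same computation applies to $\pi^\theta_T$.

\emph{Proof of (ii).} Take $k>1/\kappa(H)$ in \eqref{eq:conc}. By the Borel-Cantelli lemma, $\nu^\theta_n(f)$ and $\pi^\theta_n(f)$ tend to $\mu_\theta(f)$ almost surely along the integers. If $f$ is bounded, then $|\pi^\theta_T(f)-\pi^\theta_{\lfloor T\rfloor}(f)|\le2\sup|f|/T$. Letting $f$ range over a countable convergence-determining family of bounded Lipschitz functions, we find that $\nu^\theta_n$ and $\pi^\theta_T$ converge weakly to $\mu_\theta$ almost surely. Their third moments stay bounded, by $|X^\theta_t|\le CM_t$, $M_{jh}^3\le C\int_{jh}^{(j+1)h}M_t^3\,dt$ and Lemma~\ref{lem:M}(iii). Weak convergence with bounded third moments implies convergence in $\W$ \cite[Theorem 6.9]{Vi}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:cons1} and \ref{thm:rate1}}\label{sec:proof1}

By the triangle inequality and the minimality of $\hat\theta_n$,
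\begin{equation}\label{eq:basic1}
\dd(\mu_{\hat\theta_n},\mu_{\theta_0})\le2\,\dd(\nu_n,\mu_{\theta_0}).
\end{equation}
The right-hand side tends to $0$ almost surely by Proposition~\ref{prop:emp}(ii). The function $\theta\mapsto\dd(\mu_\theta,\mu_{\theta_0})$ is continuous by Corollary~\ref{cor:mu}, and under $\mathbf{I_w}$ it vanishes only at $\theta_0$. Since $\Theta$ is compact,
\begin{equation}\label{eq:sep}
\inf\{\dd(\mu_\theta,\mu_{\theta_0}):\theta\in\Theta,\ |\theta-\theta_0|\ge\varepsilon\}>0\qquad\text{for every }\varepsilon>0 .
\end{equation}
This proves Theorem~\ref{thm:cons1}. Under $\mathbf{I_s}$, \eqref{eq:basic1} and Proposition~\ref{prop:emp}(i) with $k=\alpha$ give
\[
c_1\EE|\hat\theta_n-\theta_0|^2\le2^\alpha\|d_{CF,p}(\nu_n,\mu_{\theta_0})\|_\alpha^\alpha\le Cn^{-\alpha\kappa(H_0)},
\]
which is Theorem~\ref{thm:rate1}. \qed

\section{Consistency and rate for the estimator $\hat\theta_{n,N,\gamma}$}\label{sec:sim}

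Put $\Delta_{N,\gamma}=\sup_{\theta\in\Theta}\dd(\pi^\theta_{N,\gamma},\mu_\theta)$. The two contrasts differ by at most $\Delta_{N,\gamma}$ at every $\theta$, so \eqref{eq:basic1} becomes
\begin{equation}\label{eq:basic2}
\dd(\mu_{\hat\theta_{n,N,\gamma}},\mu_{\theta_0})\le2\,\dd(\nu_n,\mu_{\theta_0})+2\Delta_{N,\gamma}.
\end{equation}
It remains to bound $\Delta_{N,\gamma}$, which does not involve the data. In this section, $Y^\theta$, $X^\theta$, $\pi^\theta_T$ and $M$ are therefore built from the simulated noise $\widehat B$ and the initial point $y_0$. The results of Section~\ref{sec:exact} apply to them.

\subsection{Reduction to finitely many parameters}

\begin{lemma}\label{lem:euler}
Almost surely, $|X^{\theta,\gamma}_{t_\gamma}-X^\theta_t|\le C\gamma^aM_t$ for all $\theta\in\Theta$, $\gamma\le\gamma_0$ and $t\ge0$.
\end{lemma}

\begin{proof}
The map $x\mapsto x+\gamma b_\xi(x)$ has Lipschitz constant at most $(1-2\beta\gamma+K^2\gamma^2)^{1/2}\le e^{-\beta\gamma/2}$. So the errors $\eta_j=|Y^{\theta,\gamma}_{j\gamma}-Y^\theta_{j\gamma}|$ satisfy $\eta_0=0$ and, by Proposition~\ref{prop:path},
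\[
\eta_{j+1}\le e^{-\beta\gamma/2}\eta_j+K\int_{j\gamma}^{(j+1)\gamma}|Y^\theta_s-Y^\theta_{j\gamma}|\,ds\le e^{-\beta\gamma/2}\eta_j+C\gamma^{1+a}M_{(j+1)\gamma}.
\]
Iterating and using Lemma~\ref{lem:M}(i), we get $\eta_j\le C\gamma^{1+a}M_{j\gamma}\sum_{l\ge0}e^{-\beta\gamma l/4}\le C\gamma^aM_{j\gamma}$.

For $0\le i\le q$, $Y^{\theta,\gamma}_{t_\gamma+ih}$ is the value of the scheme at a grid point within $2\gamma\le1$ of $t+ih$. The time regularity in Proposition~\ref{prop:path} then gives $|Y^{\theta,\gamma}_{t_\gamma+ih}-Y^\theta_{t+ih}|\le C\gamma^aM_t$.
\end{proof}

For $\delta\in(0,1]$, let $\Theta_\delta\subset\Theta$ be a set of smallest cardinality such that every $\theta\in\Theta$ satisfies $\rho(\theta,\theta')\le\delta$ for some $\theta'\in\Theta_\delta$. It is finite by compactness.

\begin{proposition}\label{prop:net}
Let $T=N\gamma$ and $A_T=\big(\frac1T\int_0^TM_t^{2r}dt\big)^{1/2}$. Almost surely, for all $N\ge1$, $\gamma\le\gamma_0$ and $\delta\in(0,1]$,
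\[
\Delta_{N,\gamma}\le C(\gamma^a+\delta)A_T+\max_{\theta'\in\Theta_\delta}\dd(\pi^{\theta'}_T,\mu_{\theta'}).
\]
\end{proposition}

\begin{proof}
Given $\theta$, choose $\theta'\in\Theta_\delta$ with $\rho(\theta,\theta')\le\delta$. By Lemma~\ref{lem:euler} and Proposition~\ref{prop:path}, $|X^{\theta,\gamma}_{t_\gamma}-X^{\theta'}_t|\le C(\gamma^a+\delta)M_t^r$. For $t$ uniform on $[0,T]$, the pair $(X^{\theta,\gamma}_{t_\gamma},X^{\theta'}_t)$ is a coupling of $\pi^\theta_{N,\gamma}$ and $\pi^{\theta'}_T$. Hence $\W(\pi^\theta_{N,\gamma},\pi^{\theta'}_T)\le C(\gamma^a+\delta)A_T$. Since $\W(\mu_{\theta'},\mu_\theta)\le C\delta$ and $A_T\ge1$, the triangle inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:cons2} and \ref{thm:rate2}}

\begin{proof}[Proof of Theorem \ref{thm:cons2}]
Almost surely, $A_*=\sup_{T\ge1}A_T$ is finite by Lemma~\ref{lem:M}(iii), and Proposition~\ref{prop:emp}(ii) holds at every point of the countable set $\bigcup_{l\ge1}\Theta_{1/l}$. On this event, Proposition~\ref{prop:net} gives
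\[
\limsup_{\gamma\to0,\ N\gamma\to\infty}\Delta_{N,\gamma}\le CA_*/l\qquad\text{for every }l\ge1 .
\]
So both terms on the right of \eqref{eq:basic2} tend to $0$, and \eqref{eq:sep} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate2}]
Let $J_\delta$ be the cardinality of $\Theta_\delta$ and $k=\alpha+\log J_\delta$. For any random variables $U_1,\dots,U_{J_\delta}\ge0$,
\[
\big\|\max_jU_j\big\|_\alpha\le\Big(\sum_j\EE U_j^k\Big)^{1/k}\le e\max_j\|U_j\|_k .
\]
Moreover, $\|A_T\|_\alpha\le C$ by Jensen's inequality and Lemma~\ref{lem:M}(iii). Propositions~\ref{prop:net} and~\ref{prop:emp}(i) thus give
\begin{equation}\label{eq:entropy}
\|\Delta_{N,\gamma}\|_\alpha\le C\Big(\gamma^a+\delta+T^{-\kappa(H_+)}\sqrt{1+\log J_\delta}\Big).
\end{equation}
Under $\mathbf{A_2}$ we have $\rho(\theta,\theta')\le C|\theta-\theta'|^a$, so $J_\delta\le C\delta^{-(q+1)/a}$. Take $\delta=1/T$. The theorem now follows from $\mathbf{I_s}$, \eqref{eq:basic2} and Proposition~\ref{prop:emp}(i), as in Section~\ref{sec:proof1}.
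\end{proof}

\begin{remark}\label{rk:noA2}
Inequality \eqref{eq:entropy} does not use $\mathbf{A_2}$. Without that assumption, one can bound $J_\delta$ as follows. Outside the ball of radius $R=\delta^{-1/(r-1)}$, the ratio defining $\rho$ is at most $C\delta$. On this ball, the $K$-Lipschitz maps that are bounded by $C$ at the origin can be covered by $\exp(C(R/\delta)^d)$ balls of radius $\delta$ for the supremum norm \cite[Theorem 2.7.1]{VW}. Given $d'>d$, a large enough $r$ therefore gives $\log J_\delta\le C\delta^{-d'}$. With $\delta=T^{-2\kappa(H_+)/(d'+2)}$, Theorem~\ref{thm:rate2} holds without $\mathbf{A_2}$, its last term being replaced by $(N\gamma)^{-2\alpha\kappa(H_+)/(d'+2)}$. If $\alpha\le4$, the choice $d'=4d/(\varpi\alpha)$ is allowed and gives exactly \eqref{eq:old}.
\end{remark}

\appendix

\section{Local regularity of the noise: proof of Lemma \ref{lem:M}}\label{app}

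Let $H\in[H_-,H_+]$ and $\psi(x)=x^{H_--\frac12}(1+|\log x|)$. The function $|G_H(1,s)|+|\partial_HG_H(1,s)|$ vanishes for $s>1$. It is at most $C\psi(|s|)+C\psi(1-s)$ for $-2\le s<1$, and at most $C|s|^{H_+-\frac32}\log|s|$ for $s<-2$ by the mean value theorem. These bounds are square integrable. Since $G_H(t,s)=t^{H-\frac12}G_H(1,s/t)$, we obtain, for $0<t\le1$,
\[
\|G_H(t,\cdot)\|_{L^2(\R)}+\|\partial_HG_H(t,\cdot)\|_{L^2(\R)}\le Ct^H(1+|\log t|)\le C .
\]
As $1/\Gamma$ is smooth, the Wiener isometry gives
\[
\|B^H_t-B^{H'}_s\|_2\le C\big(|t-s|^{H_-}+|H-H'|\big)\qquad\text{on }Q=[0,1]\times[H_-,H_+].
\]
The field is Gaussian and $a<H_-$. By Kolmogorov's criterion, it has a version whose $a$-H\"older seminorm on $Q$ has moments of all orders.

For $j\in\Z$, replacing $W$ by $W_{j+\cdot}-W_j$ turns $(B^H_t)_{(t,H)\in Q}$ into $(B^H_{j+t}-B^H_j)_{(t,H)\in Q}$. The $a$-H\"older seminorms $R_j$ of these fields thus form a stationary sequence. Set
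\[
M_t=1+\sum_{j\in\Z}e^{-\lambda|t-j|}R_j .
\]
Property (i) follows from the triangle inequality. For (ii), an interval of length at most $1$ with endpoint $t$ is covered by two intervals $[j,j+1]$ with $|t-j|\le2$, and $R_j\le e^{2\lambda}M_t$ for such $j$. Minkowski's inequality gives the moment bound in (iii). Finally, the sequence $(M_j^k)_{j\ge0}$ is stationary and integrable. By Birkhoff's theorem, its averages converge almost surely to a finite limit, so they are bounded. Since $M_t\le e^\lambda M_{\lfloor t\rfloor}$, this completes the proof of (iii). \qed

\end{document}
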